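# Timed Monitorability in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online monitors for real-time properties are commonly built from two nondeterministic timed Büchi automata (TBA), one for the property and one for its complement. Their three verdicts leave many executions undecided forever. A monitor that may revise its verdicts can say more, and it is then judged by the infinite stream of verdicts it produces.

We prove that, for any two TBA without silent transitions and any ω-regular correctness criterion on verdict streams, it is decidable whether a correct monitor with unrestricted memory exists. If so, one can be computed. For each fixed criterion, the decision problem is in PSpace. In particular, for a property given with its complement, one can decide whether it is a safety, guarantee, recurrence or persistence property, and whether a monitor's verdicts can converge to the truth.

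We also show where decidability ends. Properties given with their complements have finite but unbounded Borel rank. Membership in the two remaining safety-progress classes, obligation and reactivity, is undecidable, as is membership in each finite Borel level from the third on.

## 1 Introduction

An online monitor reads an execution event by event and reports on a property of the entire infinite execution. The standard monitor answers $\top$ once all continuations satisfy the property, $\bot$ once all violate it, and ? until then. In real time, it can be implemented whenever TBA for the property and its complement are available [14], as they are for Metric Interval Temporal Logic (MITL) [2, 6].

Grosen, Kauffman, Larsen and Zimmermann [15] study whether this monitor can reach a conclusive verdict, either from the start (weak monitorability) or from every prefix (strong monitorability). They prove both questions undecidable for a single TBA and decidable for deterministic timed Muller automata. They point to pairs of TBA as the natural setting that remains.

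The mere possibility of a verdict says little about the execution that actually occurs. Consider a server in which each response settles all open requests. For the property $\varphi_1$, "every request is eventually answered", the verdict is always ?. The property "$\varphi_1$ holds and the server never crashes" is strongly monitorable, since a crash is always possible, yet its monitor is equally silent on every execution without a crash.

Nevertheless, $\varphi_1$ can be monitored in a precise sense. Report "presumably true" whenever no request is open. This report recurs forever exactly when $\varphi_1$ holds. For other properties one may demand more: that the verdicts converge to the truth, that they change at most twice, or that a final verdict arrives within a hundred events. Revisable verdicts are well established in discrete time [4, 11, 17].

Each of these demands is an ω-regular condition on the verdict stream. In discrete time, one decides whether it can be met by determinizing the specification and solving a game [7, 22]. Both steps fail in real time. TBA cannot be determinized [1], and games with TBA objectives are undecidable, even with one clock [19].

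**Our Contribution.** We show that all these notions of monitorability are nevertheless decidable. Given two TBA and an ω-regular condition on the verdicts for each, one can decide whether some monitor meets both conditions, and compute one if so (Theorem 1). The automata need not be complementary, so monitoring under assumptions is covered. They must not have silent transitions, and we place no bound on the monitor's memory. For fixed, disjoint and nonempty conditions, the problem is PSpace-complete (Theorem 2).

We then ask whether every property given with its complement can be monitored under *some* pair of disjoint conditions. In discrete time, McNaughton's theorem says yes. In real time, these properties still have finite Borel rank (Theorem 3), but the ranks are unbounded, so the answer is no. It is even undecidable whether suitable conditions exist (Theorem 4). Likewise, one can decide whether $k$ changes of verdict suffice, but not whether some number suffices (Theorem 5).

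For properties given with their complements, this settles the membership problem for all six classes of the safety-progress classification [21], read topologically, and for all finite Borel levels.

| Class of properties | Membership |
|---|---|
| safety, guarantee, recurrence, persistence | PSpace-complete |
| verdicts converge | PSpace-complete |
| verdicts converge with at most $k$ changes, $k$ fixed | PSpace-complete |
| obligation, reactivity | undecidable |
| $\Sigma^0_n$ and $\Pi^0_n$, for each $n\ge3$ | undecidable |

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. An *event* is an element of $\Gamma=\mathbb R_{\ge0}\times\Sigma$, that is, a delay followed by a letter. Timed words are sequences of events, and the timestamp of an event is the sum of the delays up to it. A *property* is a subset of $\Gamma^\omega$. We write $u^{-1}L=\{w\mid uw\in L\}$.

**Timed Automata.** A TBA [1] has finitely many locations, some initial and some accepting, and finitely many clocks and transitions. Each transition reads a letter, compares clocks with integer constants, and resets some clocks. A *state* is a location with a clock valuation, and initial states have all clocks zero. A run is accepting if it visits accepting locations infinitely often.

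We write $L(\mathcal A)$ for the language of $\mathcal A$, $L(s)$ for the language accepted from state $s$, and $\mathrm{Reach}(s,u)$ for the set of states reached from $s$ on $u$. This set is finite. A pair $(\mathcal A,\mathcal B)$ is *complementary* if $L(\mathcal B)=\Gamma^\omega\setminus L(\mathcal A)$. It then *gives* the property $L(\mathcal A)$.

We use the following facts about region equivalence [1], always taken with respect to the largest constant in the input.

- There are finitely many regions. They have descriptions of polynomial size, and the edges of the region graph are decidable in polynomial space.
- Every path of the region graph can be followed by a run from every state in its first region.
- Equivalence is preserved by deleting and by duplicating clocks.

A *restricted automaton* is a TBA together with a union of regions to which all runs are confined. The three facts carry over, relative to a test for the permitted regions. So do the usual constructions for union, intersection and synchronous product. Products use disjoint copies of the clocks.

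If all locations of a restricted automaton $\mathcal C$ are accepting, let $\mathrm{Fin}(\mathcal C)$ be the set of finite words on which it has a run. By König's lemma,

$$w\in L(\mathcal C)\iff\text{every prefix of }w\text{ is in }\mathrm{Fin}(\mathcal C).\tag{1}$$

**Topology.** The open sets are the unions of cylinders $u\Gamma^\omega$. They form the class $\Sigma^0_1$. The class $\Pi^0_n$ consists of the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ of the countable unions of $\Pi^0_n$ sets. We write $\Pi^0_0$ for the clopen sets.

The *guarantee*, *safety*, *persistence* and *recurrence* properties are those in $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^0_2$ and $\Pi^0_2$, respectively. *Obligation* properties are finite Boolean combinations of guarantee properties. *Reactivity* properties are finite Boolean combinations of recurrence properties, and they lie in $\Sigma^0_3\cap\Pi^0_3$.

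**Monitorability.** A *monitor* with a finite verdict set $V$ is a function $M\colon\Gamma^*\to V$. Its *stream* on $w=e_1e_2\cdots$ is $M[w]=M(e_1)M(e_1e_2)\cdots$. To *compute* a monitor means to produce a program that evaluates it on words with rational delays.

**Definition 1 (Verdict Semantics).** A *verdict semantics* is a pair $W=(W_\top,W_\bot)$ of ω-regular subsets of $V^\omega$. It is *proper* if the two sets are disjoint and nonempty. A monitor $M$ is *$W$-correct* for a pair $(\mathcal A,\mathcal B)$ of TBA if

$$w\in L(\mathcal A)\Rightarrow M[w]\in W_\top\qquad\text{and}\qquad w\in L(\mathcal B)\Rightarrow M[w]\in W_\bot$$

for all $w$. The pair is *$W$-monitorable* if such a monitor exists.

**Example 1.** Let $V=\{\top,\bot\}$. The semantics $(V^*\top^\omega,V^*\bot^\omega)$ asks for a *convergent* monitor. Intersecting both sets with the streams that change at most $k$ times bounds the number of revisions.

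The following correspondences are standard (cf. [17, 18]).

**Lemma 1.** Let $\varphi$ be given by a complementary pair.

1. $\varphi$ is a guarantee (recurrence) property if and only if some monitor outputs $\top$ at least once (infinitely often) exactly on the words in $\varphi$.
2. $\varphi$ is an obligation property if and only if it has a convergent monitor with a bounded number of changes.
3. $\varphi$ is a reactivity property if and only if the pair is $W$-monitorable for some proper $W$.

*Proof.* The map $w\mapsto M[w]$ is continuous. The sets of streams in question are open, $\Pi^0_2$, Boolean combinations of open sets and, by McNaughton's theorem [22], Boolean combinations of $\Pi^0_2$ sets, respectively. This gives the implications from right to left.

Conversely, say that $u$ *enters* an open set $O$ if $u\Gamma^\omega\subseteq O$. For open $\varphi$, output $\top$ once $\varphi$ is entered. For $\varphi=\bigcap_iO_i$, wait for $O_1,O_2,\dots$ in turn, and output $\top$ whenever the awaited set has been entered. For Item 2, evaluate the Boolean combination on the open sets entered so far. For Item 3, run the monitors of the recurrence properties in parallel, or use a constant monitor if $\varphi$ is trivial. ∎

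**Remark 1.** As in [15], time need not diverge. All results also hold if only time-divergent words are considered. For the upper bounds, intersect both automata with a TBA for divergence. The lower-bound arguments are unchanged.

## 3 Monitoring with Tree-Ordered Verdicts

This section solves the central special case, in which the verdicts are the nodes of a finite rooted tree $T$. A monitor has to cope with reach sets of unbounded size. We show that its existence depends only on tuples containing one state per node.

Write $\nu\le\mu$ if $\mu$ is $\nu$ or an ancestor of $\nu$, and write $\nu\vee\mu$ for the least common ancestor. Let $r$ be the root, and let $T_1,\dots,T_k$ be the subtrees rooted at its children.

**Definition 2 (Avoidability).** The *outcome* of a monitor $M\colon\Gamma^*\to T$ on $w$ is the least common ancestor of the nodes occurring infinitely often in $M[w]$. The monitor *avoids* a family $(L_\nu)_{\nu\in T}$ of properties if $w\notin L_\nu$ whenever its outcome on $w$ is $\nu$. A family is *avoidable* if some monitor avoids it.

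Thus, $L_\nu$ contains the executions on which outcome $\nu$ would be wrong.

Call a monitor *normal* if, on every word, it outputs its outcome infinitely often. Any monitor becomes normal, with the same outcomes, if each output is replaced by its least common ancestor with the preceding output. Indeed, if the outcome is $\mu$, all late new outputs are at most $\mu$. If almost all were strictly below $\mu$, the old outputs would eventually stay in the subtree of one child of $\mu$, which is impossible.

**Lemma 2.** Let $(L_\nu)_{\nu\in T}$ be a family, let $c\in T$, and let $L_c=\bigcup_iL^i$. Suppose that for each $i$, the family with $L^i$ in place of $L_c$ is avoidable. Then $(L_\nu)_\nu$ is avoidable if

1. $c=r$ and the union is indexed by $i=1,2,\dots$, or
2. the union is finite.

In both cases, the new monitor is obtained effectively from the given ones.

*Proof.* Let the given monitors $M_i$ be normal. All are simulated on the entire input.

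(1) Go through the schedule $1,1,2,1,2,3,\dots$. Copy the outputs of the scheduled monitor, and advance the schedule whenever it outputs $r$. If the schedule stops at $i$, the outcome is that of $M_i$. It differs from $r$ by normality, so it is correct. Otherwise, the outcome is $r$ and every $M_i$ has outcome $r$. The input then lies in no $L^i$.

(2) For the empty union, output $c$ constantly. Otherwise, it suffices to combine two monitors, one of which is *favored* at any time. Let $a$ and $b$ be their current outputs. The nodes $a\vee c$ and $b\vee c$ are comparable.

- If $a,b\le c$, copy the output of the favored monitor. If that output is $c$, favor the other monitor from now on.
- Otherwise, output $a$ if $a\vee c\ge b\vee c$, and output $b$ if not.

Let $\alpha$ and $\beta$ be the outcomes of the two monitors on some word. Eventually, $a\le\alpha$ and $b\le\beta$ always hold.

If $\alpha,\beta\le c$, then eventually only the first rule applies. As in (1), either the outcome is one of $\alpha,\beta$ and differs from $c$, or it equals $c=\alpha=\beta$. Both are correct.

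Otherwise, suppose that $\alpha\vee c\ge\beta\vee c$. The case $\beta\vee c>\alpha\vee c$ is symmetric. Then $\alpha\not\le c$, and eventually $b\vee c\le\alpha\vee c$. If $\alpha>c$, all late outputs are at most $\alpha$, and $\alpha$ is copied at every late step with $a=\alpha$. If $\alpha$ is incomparable with $c$, then eventually $a\vee c=\alpha\vee c$, so $a$ is always copied. In either case the outcome is $\alpha\ne c$, which is correct. ∎

Now let $(\mathcal A_\nu)_{\nu\in T}$ be restricted automata with synchronous product $\mathcal P$. Call a state $\bar s=(s_\nu)_\nu$ of $\mathcal P$ *avoidable* if the family $(L(s_\nu))_\nu$ is avoidable. Applying Lemma 2(2) at one node after another gives the following.

**Corollary 1.** For each $\nu$, let $X_\nu$ be a finite set of states of $\mathcal A_\nu$. The family $\big(\bigcup_{s\in X_\nu}L(s)\big)_\nu$ is avoidable if and only if every tuple in $\prod_\nu X_\nu$ is avoidable. A monitor for the family is obtained effectively from monitors for the tuples.

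**Proposition 1.** The unavoidable states of $\mathcal P$ form a computable union of regions, which is closed under predecessors. From an avoidable state with rational clock values, one can compute an avoiding monitor.

*Proof.* We use induction on $T$. A *component* is the union of the regions in a strongly connected component of the region graph of $\mathcal P$. For a state $\bar s$ in a component $K$, let $\mathrm{Stay}_K(\bar s)$ be the set of infinite words on which $\mathcal P$ has a run from $\bar s$ inside $K$. Call $\bar s$ *critical* if

- (i) the region graph has a cycle in $K$ through a region in which the location of $\mathcal A_r$ is accepting, and
- (ii) for each subtree $T_i$, the family $\big(L(s_\nu)\cap\mathrm{Stay}_K(\bar s)\big)_{\nu\in T_i}$ is unavoidable.

If $T$ is a single node, (ii) is vacuous.

The language in (ii) is accepted from the state $(s_\nu,\bar s)$ of the product of $\mathcal A_\nu$ with $\mathcal P$ restricted to $K$, where acceptance is inherited from $\mathcal A_\nu$. The tuple of these states arises from $\bar s$ by duplication, so its region depends only on that of $\bar s$. By induction, the critical states form a computable union of regions. It remains to show that $\bar s$ is unavoidable if and only if it can reach a critical state.

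*Suppose that $\bar s$ can reach a critical state.* Let that state lie in the region $Z$ and the component $K$. Given a monitor $M$, we construct a word on which it errs. We build longer and longer words $u$, together with runs from $\bar s$ that extend each other and end in $Z$. Let the current run end in $\bar t$.

If $M(u)=r$, put $v=\varepsilon$. Otherwise, $M(u)\in T_i$ for some $i$. Define a monitor with verdicts in $T_i$ by $M'(v)=M(uv)$ when this value lies in $T_i$, and arbitrarily otherwise. By (ii), there is a word $w$ on which $M'$ has an outcome $\nu$ with $w\in L(t_\nu)\cap\mathrm{Stay}_K(\bar t)$. If $M(uv)\in T_i$ for all prefixes $v$ of $w$, then $M$ has outcome $\nu$ on $uw\in L(s_\nu)$, and we are done. If not, choose a prefix $v$ with $M(uv)\notin T_i$, and extend the run along $v$ inside $K$.

By (i), we can then return to $Z$ along a nonempty word while visiting an accepting location of $\mathcal A_r$. This completes one stage.

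If there are infinitely many stages, the limit word lies in $L(s_r)$. On this word, $M$ does not eventually stay in any $T_i$, so its outcome is $r$. Hence, $M$ errs.

*Suppose that $\bar s$ cannot reach a critical state.* Let $K$ be its component. By a second induction, on the acyclic graph of components, we have monitors for all states outside $K$ that are reachable from $\bar s$. Since $\bar s$ is not critical, there are two cases.

Assume that (i) fails. For $n\ge1$, let $L^n$ consist of the words with an accepting run from $s_r$ that is in an accepting location after $n$ steps. Then $L(s_r)=\bigcup_nL^n$. By Lemma 2(1), it suffices to avoid the family with $L^n$ at the root.

To do so, wait for the first $n$ events $v$. Put $X_\nu=\mathrm{Reach}(s_\nu,v)$, keeping only the states with accepting locations when $\nu=r$. Every tuple in $\prod_\nu X_\nu$ is reachable from $\bar s$ in $n\ge1$ steps, and it lies outside $K$ because (i) fails. Corollary 1 provides a monitor for the rest of the input. Outcomes do not depend on the first $n$ outputs, so this suffices.

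Assume now that (ii) fails for $T_i$. Run a monitor avoiding the family in (ii) for as long as $\mathcal P$ has a run from $\bar s$ inside $K$ on the prefix read so far. If this lasts forever, the input is in $\mathrm{Stay}_K(\bar s)$ by (1), so the outcome is correct.

Otherwise, some prefix $v$ has no such run. A run that leaves $K$ never returns, so all tuples in $\prod_\nu\mathrm{Reach}(s_\nu,v)$ lie outside $K$. Switch to the monitor given by Corollary 1.

Both inductions have finite depth, and all steps are effective, uniformly in $\bar s$ and $n$. ∎

## 4 Monitorability for Pairs of TBA

We now reduce an arbitrary verdict semantics to the case of trees.

**Theorem 1.** Given TBA $\mathcal A$ and $\mathcal B$ and a verdict semantics $W$, it is decidable whether $(\mathcal A,\mathcal B)$ is $W$-monitorable. If so, a $W$-correct monitor can be computed.

*Proof.* By McNaughton's theorem, there is a complete deterministic finite automaton $\mathcal D$ over $V$ with two Muller conditions $\mathcal F_\top,\mathcal F_\bot$ that recognize $W_\top,W_\bot$. A monitor steers a walk through $\mathcal D$, taking one step after each event.

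A *loop* is the set of states of a closed walk of positive length. For a loop $\ell$, let $L_\ell$ be the union of $L(\mathcal A)$, if $\ell\notin\mathcal F_\top$, and $L(\mathcal B)$, if $\ell\notin\mathcal F_\bot$. A monitor is correct exactly when, on each $w$, the loop $\ell$ of states that it visits infinitely often satisfies $w\notin L_\ell$.

For a state $d$ of $\mathcal D$ and a finite word $u$, say that a monitor *wins from $(d,u)$* if, started in $d$, it produces on every $w$ a loop $\ell$ with $uw\notin L_\ell$. Let $H_d$ be the set of $u$ such that no monitor wins from $(d,u)$. We prove the following claim.

> One can compute a restricted automaton $\mathcal C_d$, all of whose locations are accepting, with $H_d=\mathrm{Fin}(\mathcal C_d)$. From a rational $u\notin H_d$, one can compute a monitor that wins from $(d,u)$.

The theorem follows by taking the initial state of $\mathcal D$ and $u=\varepsilon$. We use induction on the strongly connected components of $\mathcal D$, beginning with the bottom ones. Let $S$ be the component of $d$. An *exit* is a state outside $S$ with an incoming transition from $S$. Let $\mathcal C$ be the product of the automata $\mathcal C_{d'}$ for all exits $d'$. If there are none, $\mathcal C$ has a run on every word.

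If $S$ contains no loop, then $u\in H_d$ if and only if $ue\in\mathrm{Fin}(\mathcal C)$ for some event $e$. We obtain $\mathcal C_d$ by restricting $\mathcal C$ to the states that have a successor. For $u\notin H_d$, a winning monitor reads $e$, moves to an exit $d'$ with $ue\notin H_{d'}$, and continues by induction.

Now let $S$ be a loop. Let $T$ be the tree of all chains $S=\ell_0\supsetneq\dots\supsetneq\ell_j$ of loops, where the parent of a chain is obtained by dropping its last element. Write $\ell(\nu)$ for the last element of $\nu$. Walks in $S$ and streams over $T$ can be translated into each other online, such that the states visited infinitely often form the loop $\ell(\mu)$ of the outcome $\mu$.

*From walks to streams.* After the walk $d_0\cdots d_t$, output the chain consisting of $S$ and all loops of the form $\{d_i,\dots,d_t\}$. Let $I$ be the set of states visited infinitely often. For large $t$, the sets $\{d_i,\dots,d_t\}$ that contain $I$ no longer depend on $t$, and $I$ is one of them. So all late outputs are at most a fixed node $\mu$ with $\ell(\mu)=I$. They cannot all lie in the subtree of one child of $\mu$, since that child's loop would contain all late states $d_t$. Hence, the outcome is $\mu$.

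*From streams to walks.* Make the monitor normal, put $\nu_0=r$, and proceed in phases. At the start of phase $j\ge1$, let $\nu_j$ be the least common ancestor of the outputs since the start of the previous phase. For $j=1$, use the initial output. Walk inside $\ell(\nu_{j-1}\vee\nu_j)$ to $\ell(\nu_j)$, and then follow a closed walk of positive length covering exactly $\ell(\nu_j)$. If the outcome is $\mu$, then $\nu_j\le\mu$ for almost all $j$, and $\nu_j=\mu$ for infinitely many. So the walk visits exactly $\ell(\mu)$ infinitely often.

Put $L'_\nu=L_{\ell(\nu)}\cap L(\mathcal C)$. We show that

$$u\notin H_d\iff(u^{-1}L'_\nu)_{\nu\in T}\text{ is avoidable}.\tag{2}$$

Suppose that a monitor wins from $(d,u)$. Translate its walk into a stream while it stays in $S$. If it moves to an exit $d'$ after reading $v$, then $uv\notin H_{d'}$. No extension of $uv$ is then in $L(\mathcal C)$, and the stream may continue arbitrarily. This avoids the family.

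Conversely, translate the stream of an avoiding monitor into a walk, for as long as the input $v$ satisfies $uv\in\mathrm{Fin}(\mathcal C)$. If this lasts forever on $w$, then $uw\in L(\mathcal C)$ by (1), so the resulting loop is correct. Otherwise, $uv\notin H_{d'}$ for some exit $d'$. By induction, $H_{d'}=\mathrm{Fin}(\mathcal C_{d'})$ is prefix-closed, so it contains no extension of $uv$ either. Walk to $d'$ and continue with a winning monitor from there. This proves (2).

Finally, apply Proposition 1 to restricted automata for the languages $L'_\nu$. Let $\mathcal C_d$ be their product, restricted to the unavoidable states, with all locations accepting. These states are closed under predecessors, so $u\in\mathrm{Fin}(\mathcal C_d)$ if and only if some tuple reached on $u$ is unavoidable. By Corollary 1 and (2), this is equivalent to $u\in H_d$. All monitor constructions used are effective. ∎

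**Theorem 2.** For every fixed $W$, $W$-monitorability is in PSpace. If $W$ is proper, it is PSpace-hard, even for complementary pairs.

*Proof.* For fixed $W$, the recursions in Theorem 1 and Proposition 1 have constant depth, and their products have constantly many factors. Every restricted automaton involved is therefore a TBA of polynomial size with a set of permitted regions. We never list these sets. Each is defined from earlier ones by reachability in a region graph and quantification over regions, where a component is represented by one of its regions. By induction on the depth and Savitch's theorem, membership in each set is decidable in polynomial space.

For hardness, fix a complementary pair for a property $\chi$ that is not a reactivity property. Theorem 4, whose proof is independent of this one, provides such a pair. By Lemma 1, it is not $W$-monitorable.

Emptiness of timed automata on finite words is PSpace-hard [1]. This remains true for complete deterministic automata $\mathcal E$, by giving each transition its own letter and adding a sink. Over the product of the two alphabets, consider the property "$\mathcal E$ accepts some prefix, and the suffix after the shortest such prefix is in $\chi$". It is given by a complementary pair of polynomial size.

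If $\mathcal E$ accepts nothing, a monitor that emits a fixed stream from $W_\bot$ is correct. Otherwise, let $u$ be a shortest accepted word. A correct monitor would yield one for $\chi$: feed it $u$ before the input, and emit its entire stream with a lag of $|u|$ steps. So the pair is $W$-monitorable exactly when $\mathcal E$ accepts nothing. ∎

Lemma 1 and Example 1 now give the following.

**Corollary 2.** For a property given by a complementary pair, each of these questions is PSpace-complete: whether it is a safety, guarantee, recurrence or persistence property, whether it has a convergent monitor, and, for fixed $k$, whether it has one with at most $k$ changes. All of them are decidable for MITL formulas.

## 5 Properties Beyond Regular Verdicts

Here, we examine how complex a property given by a complementary pair can be. An adaptation of Rabin's argument for Büchi tree automata [23] gives an upper bound.

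**Theorem 3.** Let $\mathcal A$ and $\mathcal B$ be TBA with disjoint languages, and let their product have $N$ regions. Some $\Pi^0_{2N}$ set contains $L(\mathcal A)$ and is disjoint from $L(\mathcal B)$. In particular, a property given by a complementary pair has finite Borel rank.

*Proof.* For a state $s$ of $\mathcal A$, put $U_0(s)=\Gamma^\omega$. Let $U_{i+1}(s)$ consist of the words with infinitely many factorizations $uw$ such that $w\in U_i(s')$ for some $s'\in\mathrm{Reach}(s,u)$ with an accepting location. By induction, $L(s)\subseteq U_i(s)$.

Also, $U_i(s)\in\Pi^0_{2i}$. For a fixed length $t$, the words having such a factorization with $|u|=t$ form a $\Pi^0_{2i}$ set within each cylinder of length $t$. These cylinders are an open partition, so the whole set is $\Pi^0_{2i}$. Requiring infinitely many $t$ adds two levels.

Suppose that $w\in U_N(s)\cap L(\mathcal B)$ for an initial state $s$, and fix an accepting run of $\mathcal B$ on $w$. Unfold the definition $N$ times, each time choosing a factorization beyond the next accepting visit of that run. We obtain a finite run of the product with $N+1$ cut points, such that both automata visit accepting locations in each segment between them. Two cut points lie in the same region. Repeating this cycle of the region graph gives a word accepted by both automata, a contradiction. So the union of the sets $U_N(s)$, for $s$ initial, is as required. ∎

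The lower bounds share one construction. It depends on a number $n\ge1$ and a finite set $\Theta$ of Wang tiles. Whether $\Theta$ tiles the plane is undecidable [5], and by compactness it does so if and only if it tiles every square.

**The Format.** Timestamps are positive and strictly increasing. *Delimiters* occur exactly at the positive integer times. The events with timestamps in an interval $(i,i+1]$, for $i\in\mathbb N$, form a *row*, and the *column* of such an event is its timestamp minus $i$.

The rows are grouped as call, round, call, round, and so on. A *call* is one row. A *round* is a nonempty sequence of *blocks*, and a block is a nonempty sequence of rows. Each delimiter says which of these units end there.

- In a call, for each $j\in\{1,\dots,n\}$, exactly one event before the delimiter is flagged as the *$j$-pointer*. An event may have several flags or none. The delimiter carries a *bit*.
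- In a row of a round, each event before the delimiter is a blank or a tile. Consecutive tiles, ignoring blanks, match horizontally. At most one tile in the row is *starred*. The last row of a round has no tiles.

A word is *well formed* if no prefix violates these rules. A deterministic timed automaton can check this. A well-formed word may end in an infinite row or round, and only completed calls and rounds count below.

Consider a round with rows $1,\dots,z$. Let $S_t$ be the set of columns holding a tile in row $t$. Let $\mathrm{next}_t(c)$ be the least element of $S_t$ above $c$, or $\infty$ if there is none. Put $p_t=\max S_t$ if row $t$ ends a block, with $\max\emptyset=0$, and $p_t=\infty$ otherwise. Also put $S_0=\emptyset$ and $p_0=0$. A column $c$ *passes* the round if the following hold, the first three for all $0\le t<z$.

- (a) If $c>p_t$, then $c\in S_{t+1}$.
- (b) If $c\in S_t$ and $c<p_t$, then $c\in S_{t+1}$.
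- (c) If $c\in S_t$ and $\mathrm{next}_t(c)<p_t$, then $\mathrm{next}_{t+1}(c)=\mathrm{next}_t(c)$.
- (d) In each block whose first row has a tile in column $c$, the tiles in that column match vertically, and one of them is starred.

These rules describe a binary countdown as seen from one column. Columns that do not pass may behave arbitrarily, but the countdown eventually removes them from between those that do.

**Lemma 3.**

1. If $m$ distinct columns pass the same round, then $\Theta$ tiles an $m\times m$ square.
2. If $\Theta$ tiles the plane and $U\subseteq(0,1)$ is finite and nonempty, then some round has events exactly in the columns $U\cup\{1\}$ in every row, and all columns in $U$ pass it.

*Proof.* (1) Let $c_1<\dots<c_m$ pass. Call row $t$ *full* if it begins a block and $S_t$ contains all $c_i$. Row 1 is full by (a). The *score* of a full row is the largest $j$ such that $c_1,\dots,c_j$ are consecutive elements of $S_t$. Let $t$ be the last full row of maximal score $j$.

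Suppose that $j<m$. Then $q=\mathrm{next}_t(c_j)$ lies strictly between $c_j$ and $c_{j+1}$. Let $t'\ge t$ be the first row with $p_{t'}\le q$, which exists since $p_z=0$. By (b) and (c), the columns $c_1,\dots,c_j,q$ are still consecutive elements of $S_{t'}$. Hence, row $t'$ ends a block, $p_{t'}=q$, and $t'<z$.

By (b) and (c), the columns $c_1,\dots,c_j$ are consecutive elements of $S_{t'+1}$. By (a), this set also contains $c_{j+1},\dots,c_m$. So row $t'+1$ is full with score at least $j$, contradicting the choice of $t$.

Thus, $j=m$. By (b) and (c), the $m$ columns stay consecutive throughout the block of row $t$. Their tiles match in both directions. Each has a starred tile, so the block has at least $m$ rows.

(2) Start with $S=U$, and repeatedly replace $S$ by $(S\setminus\{p\})\cup\{c\in U\mid c>p\}$, where $p=\max S$. This decrements a binary number, so it ends with $S=\emptyset$. For each nonempty $S$, write a block with a tiled $|S|\times|S|$ square in the columns $S$, stars on its diagonal, and blanks in $U\setminus S$. End with a block of one blank row. Rules (a) to (d) hold by construction. ∎

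**Threads and Inspectors.** The *successor* of an event with timestamp $\tau$ is the first event with timestamp at least $\tau+1$. It lies in the next row. Iterating gives the *thread* of the event. Threads may merge, but they never cross. A clock $x$ follows a thread by being reset whenever $x\ge1$.

The *inspector* of a pointer follows its thread. It *fails* once the thread changes column, or once a round is completed that its column does not pass. After failing, it keeps following the thread.

An inspector is a deterministic timed automaton with two clocks. Clock $x$ identifies the thread's event in each row, and $x>1$ signals a change of column. Given that event, rules (a) to (d) are finite-state conditions on the letters, except for the conclusion of (c). For this conclusion, a clock $y$ is reset at the first tile after the thread's event, and is compared with 1 at the corresponding tile of the next row.

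An inspector that has not failed returns to its initial state at its thread's event in every call. Consequently, *inspectors that have not failed and lie in the same column are in the same state.*

**Surviving Calls.** A call $k'$ *$j$-kills* an earlier call $k$ if the $j$-pointer of $k'$ lies on or before the thread of the $j$-pointer of $k$ in that row. Since threads never cross, we have, for $k<k'<k''$:

$$\text{if }k'\text{ does not }j\text{-kill }k\text{ and }k''\text{ does, then }k''\text{ also }j\text{-kills }k'.\tag{3}$$

Let $R_0$ be the set of all calls. Let $R_j$ be the set of calls in $R_{j-1}$ that no later call in $R_{j-1}$ $j$-kills. An *annotation* writes a number from $\{0,\dots,n\}$ on the delimiter of each call. It is *correct* if this number is always the largest $j$ such that the call lies in $R_j$.

**Lemma 4.** There is a deterministic TBA, the *checker*, that accepts exactly the well-formed, correctly annotated words. It consists of finite control, the format check, and $3n$ registers that each hold at most one inspector.

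*Proof.* Let $X_j$ be the set of calls annotated with at least $j$. Assuming $X_{j-1}=R_{j-1}$, we check that $X_j=R_j$. Only calls in $X_{j-1}$ are considered, and "kill" means "$j$-kill".

We store the inspectors of the $j$-pointers of three calls: the current call, the latest earlier call in $X_j$, and a *pending* call. Each may be absent. The finite control records which register plays which role. The inspectors reveal whether the current call $k$ kills a stored one. At the end of $k$, we do the following.

1. Reject if $k$ kills the latest call in $X_j$.
2. If there is a pending call that $k$ does not kill, keep it pending, and reject if $k\in X_j$.
3. Otherwise, discard the pending call, if any. Store $k$ as the latest call in $X_j$ if $k\in X_j$, and as the pending call if not.

The Büchi condition requires that no call stays pending forever.

Suppose that $X_j=R_j$. Step 1 never rejects. A pending call is eventually killed, and is then discarded. If Step 2 rejected, the later killer of the pending call would also kill $k\in R_j$ by (3), which is impossible. So the check succeeds.

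Conversely, suppose that the check succeeds. A call outside $X_j$ that becomes pending is eventually killed. One that does not become pending fails to kill the pending call, whose later killer kills it by (3).

Now assume that some $k''$ kills a call in $X_j$, and let $k$ be the last call in $X_j$ that it kills. By Step 1, the next call $k'$ in $X_j$ after $k$ exists, precedes $k''$, and does not kill $k$. By (3), $k''$ kills $k'$, a contradiction. Hence, $X_j=R_j$.

The checker runs these $n$ checks in parallel with the format check. ∎

Consider any condition on the checker's run that can be tested with additional finite control and Muller acceptance. The well-formed words whose correct annotation meets the condition are *given by a complementary pair*, which is computable. One automaton guesses the annotation, checks it, and tests the condition. The other accepts the ill-formed words, or guesses and checks the annotation and tests the negated condition. Here we use that timed Muller automata can be translated into TBA [1].

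**Theorem 4.** From $n\ge1$ and $\Theta$, one can compute a complementary pair giving a property $\varphi_n$ such that

1. if $\Theta$ does not tile the plane, then $\varphi_n$ is a reactivity property, and
2. if $\Theta$ tiles the plane, then $\varphi_n\notin\Pi^0_n$.

Hence, complementary pairs give properties of unbounded Borel rank. For such pairs, it is undecidable whether they are $W$-monitorable for some proper $W$. Membership in $\Sigma^0_n$ and membership in $\Pi^0_n$ are undecidable for each $n\ge3$.

*Proof.* Let $\varphi_n$ consist of the well-formed words such that some call in $R_n$ has bit 1 and, in the checker's run on the correct annotation, no inspector fails while it is stored.

(1) Suppose that $\Theta$ tiles no $m\times m$ square. At any moment, the inspectors that have not failed occupy fewer than $m+n$ columns. Indeed, those started before the last completed round have passed it, so Lemma 3 applies, and all others stem from a single call. They therefore have fewer than $m+n$ distinct states.

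Take the TBA for $\varphi_n$ that guesses the annotation, blocks when a stored inspector fails, and resets the clocks of empty registers at every event. The format check is in the same state on all runs over a word. So the reach sets of this TBA have size at most some constant $b$.

Let a monitor number the states of each reach set from 1 to at most $b$. After each event, it outputs the transitions between the last two reach sets as a relation on these numbers, marking the accepting states. This needs finitely many verdicts. The input is in $\varphi_n$ exactly when the stream describes a path with infinitely many marks, which is an ω-regular condition. As in Lemma 1, $\varphi_n$ is a reactivity property.

(2) Suppose that $\Theta$ tiles the plane. We show that every $\Sigma^0_n$ set $Z\subseteq\{0,1\}^\omega$ is a continuous preimage of $\varphi_n$. This suffices, since the Borel hierarchy on $\{0,1\}^\omega$ is strict.

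Encode an infinite sequence of tuples $(h_1,\dots,h_n,\beta)$, with positive integer *heights* $h_j$ and a bit $\beta$, as follows. Each tuple becomes a call with bit $\beta$ and $j$-pointer in column $h_j/(h_j+1)$. The call has events in all columns used by pointers so far. It is followed by the round that Lemma 3 provides for these columns.

This encoding is continuous, and no inspector ever fails. A call $j$-kills an earlier one exactly when its $j$-th height is at most that of the earlier call.

For a countable set $Y$, define the *eraser* $E$ on sequences over $\mathbb N\times Y$. It keeps an entry $(h,y)$ if all later entries have larger height, and then drops the heights. The bits of the calls in $R_n$ are obtained by applying $E$ to the sequence of tuples $n$ times.

Say that a function has *class* 0 if it is continuous, and class $i+1$ if it is a pointwise limit of functions of class $i$. By induction, each class is closed under forming countable tuples and under applying continuous functions to the values. We claim:

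> For every $g\colon\{0,1\}^\omega\to Y^\omega$ of class $i+1$, there is $g'\colon\{0,1\}^\omega\to(\mathbb N\times Y)^\omega$ of class $i$, with positive heights, such that $E\circ g'=g$.

Write $g=\lim_tg_t$ with $g_t$ of class $i$. On input $\alpha$, let $z_t$ be the first $t$ letters of $g_t(\alpha)$. At stage $t\ge1$, let $l<t$ be the length of the longest common prefix of $z_{t-1}$ and $z_t$, and append $(h,z_t[h])$ for $h=l+1,\dots,t$. The resulting sequence $g'(\alpha)$ depends continuously on $(g_t(\alpha))_t$, so $g'$ has class $i$.

By convergence, each height $h$ is appended only finitely often. Its last entry carries $g(\alpha)[h]$, is followed only by larger heights, and erases the earlier entries of height $h$. This proves the claim.

A $\Sigma^0_n$ subset of $\{0,1\}^\omega$ is an increasing union of $\Pi^0_{n-1}$ sets. By induction, its characteristic function has class $n$. Apply the claim $n$ times to the function with value $1^\omega$ on $Z$ and $0^\omega$ elsewhere, and compose with the encoding. We obtain a continuous $f$ with $Z=f^{-1}(\varphi_n)$.

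For the final statements, a single tile that matches itself gives unbounded ranks. For $n\ge3$ and arbitrary $\Theta$, the property $\varphi_{n+1}$ is a reactivity property if $\Theta$ does not tile the plane, and it lies outside $\Sigma^0_n\cup\Pi^0_n$ if it does. Now apply [5] and Lemma 1. ∎

In discrete time, an ω-regular property with a convergent monitor has one with boundedly many changes [25]. This also fails in real time.

**Theorem 5.** It is undecidable whether a complementary pair gives an obligation property, even among pairs that have a convergent monitor.

*Proof.* Take $n=1$. Let $\psi$ consist of the well-formed words that have a first call $k^*$ with bit 1 such that

- $R_1$ contains an odd number of calls before $k^*$, and
- the inspector of the last of these has not failed by the end of $k^*$.

The checker holds that inspector at the end of $k^*$, so $\psi$ is given by a complementary pair.

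Consider the following monitor. It outputs $\bot$ until $k^*$ is complete, and forever after a violation of the format. At other times, let $X$ be the set of calls before $k^*$ that have not yet been killed. The monitor outputs $\top$ exactly when $|X|$ is odd and the inspector of $\max X$ had not failed by the end of $k^*$. The finite set $X$ shrinks to the part of $R_1$ before $k^*$. So this is a convergent monitor for $\psi$.

Suppose that $\Theta$ tiles no $m\times m$ square. By (3), $X$ loses only final segments. Different intervals of verdicts $\top$ therefore have different values of $\max X$. The inspectors of these calls had not failed by the end of $k^*$. They lie in distinct columns, since otherwise one call would have killed another. All have passed the round before $k^*$. By Lemma 3, there are fewer than $m$ such intervals, so $\psi$ is an obligation property.

Suppose that $\Theta$ tiles the plane, and let $M$ be any convergent monitor for $\psi$. Using the encoding above, feed it calls of heights $1,\dots,h$ with bit 0. Then, for $i=h,h-1,\dots,0$, repeat the call of height $i+1$ with bit 1. If this call were repeated forever, exactly $i$ of the first $h$ calls would survive, and the word would be in $\psi$ exactly when $i$ is odd. So $M$ eventually outputs the corresponding verdict, and we then move on to the next $i$. This forces $h$ changes. Since $h$ is arbitrary, $\psi$ is not an obligation property by Lemma 1. ∎

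## 6 Related Work

Grosen et al. [14, 15] provide the setting of this paper. Their weak and strong monitorability ask for a conclusive verdict on *some* continuation. Definition 1 constrains the verdicts on *every* execution, and we do not address their open question about strong monitorability. Amara et al. [3] study monitorability of timed logics under Schneider's stricter notion. Tripakis [24] decides diagnosability of timed automata, also for observers with unrestricted memory, by a product of two copies of the system.

In discrete time, presumptive verdicts are due to Bauer, Leucker and Schallhart [4]. Falcone, Fernandez and Mounier [11] and Henzinger and Saraç [17] relate richer verdicts and their limits to the classification of Manna and Pnueli [21]. Landweber [18] and Wagner [25] decide the topological classes of ω-regular languages by analyzing loops of deterministic automata. We are not aware of an earlier procedure that decides recurrence or persistence for pairs of nondeterministic TBA.

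Our problem is a special case of the timed games of Clemente, Lasota and Piórkowski [9], who obtain decidability when the number of clocks of the controller is fixed. Lasota, Lehaut, Parreaux and Piórkowski [19] prove that the existence of an unrestricted strategy is undecidable, even for one-clock objectives. Their automata read the moves of both players. Theorem 1 gives a decidable case with any number of clocks, in which the timed automata read only the execution and a finite automaton reads only the verdicts. Finkel [13] shows that determinizability and complementability of a single TBA are highly undecidable.

Several ingredients have untimed ancestors. The tree of loops is a variant of the alternating cycle decomposition [8], and the translation from walks is a latest appearance record [16]. Critical states resemble the Hurewicz-type obstructions to separating analytic sets studied by Louveau and Saint Raymond [20]. The eraser is a version of Duparc's operation [10], which Finkel [12] used for context-free ω-languages.

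## 7 Conclusion

Two TBA, which suffice to run a three-valued monitor, also suffice to decide the existence of a monitor for any given ω-regular verdict semantics. Determinism is not needed. What cannot be decided is whether some proper semantics works at all, or whether the number of revisions can be bounded.

Two questions remain. Our monitors may revisit the entire observation, and it would be useful to know when they can be implemented by updating zones incrementally. Moreover, our proofs depend on finite reach sets, so they do not cover automata with silent transitions.

## References

1. R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
2. R. Alur, T. Feder, T. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43, 1996.
3. M. Amara, M. Foughali, G. Bernardi, A. Francalanza, N. Ordoño Wallig. On the monitorability of linear-time timed logics. arXiv:2611.25276, 2026.
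4. A. Bauer, M. Leucker, C. Schallhart. Comparing LTL semantics for runtime verification. *J. Log. Comput.* 20, 2010.
5. R. Berger. The undecidability of the domino problem. *Mem. AMS* 66, 1966.
6. T. Brihaye, G. Geeraerts, H.-M. Ho, B. Monmege. MightyL: A compositional translation from MITL to timed automata. CAV 2017.
7. J. R. Büchi, L. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
8. A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of games and automata using Muller conditions. ICALP 2021.
9. L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. ICALP 2020.
10. J. Duparc. Wadge hierarchy and Veblen hierarchy, Part I: Borel sets of finite rank. *J. Symb. Log.* 66, 2001.
11. Y. Falcone, J.-C. Fernandez, L. Mounier. What can you verify and enforce at runtime? *STTT* 14, 2012.
12. O. Finkel. Topological properties of omega context-free languages. *Theor. Comput. Sci.* 262, 2001.
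13. O. Finkel. Undecidable problems about timed automata. FORMATS 2006.
14. T. M. Grosen, S. Kauffman, K. G. Larsen, M. Zimmermann. Monitoring timed properties (revisited). FORMATS 2022.
15. T. M. Grosen, S. Kauffman, K. G. Larsen, M. Zimmermann. Time for timed monitorability. arXiv:2504.10008, 2025.
16. Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.
17. T. Henzinger, N. E. Saraç. Quantitative and approximate monitoring. LICS 2021.
18. L. Landweber. Decision problems for ω-automata. *Math. Syst. Theory* 3, 1969.
19. S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. STACS 2026. arXiv:2601.04902.
20. A. Louveau, J. Saint Raymond. Borel classes and closed games: Wadge-type and Hurewicz-type results. *Trans. AMS* 304, 1987.
21. Z. Manna, A. Pnueli. A hierarchy of temporal properties. PODC 1990.
22. R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Inf. Control* 9, 1966.
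23. M. Rabin. Weakly definable relations and special automata. In *Mathematical Logic and Foundations of Set Theory*, 1970.
24. S. Tripakis. Fault diagnosis for timed automata. FTRTFT 2002.
25. K. Wagner. On ω-regular sets. *Inf. Control* 43, 1979.
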